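# Multi-Label Structured Prediction from Single-Label Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the *set of all correct outputs* of a structured prediction task when each training example shows only one of them, drawn uniformly at random. The sets may be exponentially large, and their sizes are unknown and vary with the input. The known guarantees for this problem rely on a search through the whole hypothesis class.

We show that linear predictors with margin $1/B$ can be learned by a perceptron. It reaches precision and recall $1-\epsilon$ after $O(B^2/\epsilon^2)$ examples, whatever the dimension, the number of outputs and the sizes of the sets. It runs in polynomial time when the partition function of the output structure does, and for small sets it needs only $K$-best prediction. We also prove a statistical query lower bound that matches $B^2/\epsilon^2$ up to logarithmic factors. That bound holds with two outputs and in polylogarithmic dimension, where an inefficient learner needs only $\mathrm{polylog}(B/\epsilon)/\epsilon$ examples.

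## 1 Introduction

*Conditional random fields (CRFs)* [1] and *structured support vector machines (SSVMs)* [2] are designed to return one output per input. Lampert [3] pointed out that many tasks have several correct outputs, and proposed a method, MLSP, that predicts all outputs of positive score. MLSP is trained on complete lists of correct outputs. For his first motivating example, machine translation, such lists do not exist: a sentence can have exponentially many valid translations, and a corpus contains one. Thresholding an ordinary SSVM predicted poor sets in the experiments of [3], because its training does not determine a cut-off.

In this paper we show that the predictors of [3], cut-off included, can be learned efficiently from one correct output per input. Section 2 defines the problem. Our main contribution is the *exchange perceptron* of Section 3. We bound its risk in Section 3.2 and treat its inference problems in Sections 3.3 and 3.4. Section 4 discusses earlier work, and Section 4.1 shows why the standard training methods fail. Section 5 proves that the rate is essentially optimal for statistical query algorithms, and Section 6 concludes.

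## 2 Multi-label prediction from single labels

*Multi-label structured prediction.* We use the notation of [3]. The output set $\mathcal Y$ is finite but may be too large to enumerate. A joint feature map $\psi:\mathcal X\times\mathcal Y\to\mathcal H$ takes values in a Hilbert space, with $\|\psi(x,y)\|\le s$. A weight vector $w$ defines

$$G_w(x):=\{y\in\mathcal Y: f_w(x,y)>0\}\quad\text{for}\quad f_w(x,y):=\langle w,\psi(x,y)\rangle. \tag{1}$$

Pairs $(x,Y)$ with $Y\subseteq\mathcal Y$ are drawn i.i.d. from an arbitrary distribution $P$. We write $v_y=+1$ for $y\in Y$ and $v_y=-1$ otherwise.

*Single-label data.* The learner sees $x$ and one *annotation* $y$, drawn uniformly from $Y$. It sees neither $Y$ nor $|Y|$. This is the observation model of Cohen, Mansour, Moran and Shao [4]. We also allow $Y=\emptyset$, in which case the annotation is a symbol $\bot$.

*Set loss.* We measure errors by one minus the product of precision and recall,

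$$\Delta(Y,\bar Y):=1-\frac{|Y\cap\bar Y|}{|\bar Y|}\cdot\frac{|Y\cap\bar Y|}{|Y|}. \tag{2}$$

We set $\Delta=0$ if both sets are empty and $\Delta=1$ if exactly one is. This loss dominates the precision loss, the recall loss and the Jaccard distance, and hence also the $F_1$ loss. The *risk* of a predictor is $R(G):=\mathbb E\,\Delta(Y,G(x))$. The learner cannot evaluate this loss on its data, since an output that was not shown may or may not be correct.

*Margins.* For a comparison vector $u\in\mathcal H$ and a pair $(x,Y)$, let $\ell_y:=\max\{0,1-v_yf_u(x,y)\}$, and put

$$\xi^{\max}_u:=\max_{y\in\mathcal Y}\ell_y,\qquad \xi^{\rm sum}_u:=\frac{\sum_{y\in\mathcal Y}\ell_y}{\max\{|Y|,1\}},\qquad \xi_u:=\min\{\xi_u^{\max},\xi_u^{\rm sum}\}. \tag{3}$$

With unit costs, $\xi_u^{\max}$ is the slack variable of MLSP on the *fully* annotated example. The numerator of $\xi^{\rm sum}_u$ is the slack of the sum-loss SSVM in [3, Section 4.1].

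We call $P$ *$B$-separable* if $\xi_u=0$ almost surely for some $u$ with $s\|u\|\le B$. For example, suppose that the features are integers, one of them constantly $1$, and that $Y=G_{u_0}(x)$ for an integer vector $u_0$. Then the scores $2f_{u_0}-1$ have zero slack. Rules with polynomially bounded integer features and weights therefore have polynomial $B$, however many outputs they accept.

## 3 The exchange perceptron

A perceptron needs incorrect outputs to move away from, and single-label data do not identify any. We therefore draw an output from the current prediction and move away from it without knowing whether it is correct. The update is chosen so that the steps against correct outputs cancel in expectation.

### 3.1 Training rule

Start with $w_1=0$. Round $t$ uses a score function $f_t$, determined by $w_t$, that satisfies $|f_t-f_{w_t}|\le\kappa$ everywhere. The default is $f_t=f_{w_t}$ and $\kappa=0$; only Section 3.3 needs $\kappa>0$. Let $G_t(x):=\{y:f_t(x,y)>0\}$.

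Given the $t$-th example $(x,y)$, draw $\bar y$ uniformly from $G_t(x)$, independently of $y$, if this set is not empty. Then set $w_{t+1}:=w_t+g_t$, where

$$g_t:=\begin{cases}
\dfrac{f_t(x,\bar y)\,\psi(x,y)-f_t(x,y)\,\psi(x,\bar y)}{f_t(x,y)+f_t(x,\bar y)} & \text{if } y\in G_t(x),\\[2ex]
\psi(x,y)&\text{if } y\in\mathcal Y\setminus G_t(x),\\
-\psi(x,\bar y)&\text{if } y=\bot,\ G_t(x)\ne\emptyset,\\
0&\text{if } y=\bot,\ G_t(x)=\emptyset.
\end{cases}\tag{4}$$

After $n$ rounds, return a predictor $\hat G$ drawn uniformly from $G_1,\dots,G_n$.

The first case of (4) is the important one. It changes sign when $y$ and $\bar y$ are exchanged, and for $\kappa=0$ it is orthogonal to $w_t$. Its two coefficients need not sum to zero, so it can move a bias term, which is how the cut-off is learned. The rule has no step size and does not need to know $B$. It can be used with a joint kernel, because $w_t$ is a combination of fewer than $2t$ feature vectors.

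### 3.2 Generalization Properties

The risk is bounded by the slack that any weight vector would incur on complete annotations.

**Theorem 1.** *For every distribution $P$ and every $u\in\mathcal H$,*

$$\mathbb E\,R(\hat G)\le \mathbb E\,\xi_u+\|u\|\sqrt{\frac{s^2+2\kappa}{n}}. \tag{5}$$

*For each fixed $u$, with probability at least $1-\sigma$, the average $\frac1n\sum_tR(G_t)$ exceeds the right-hand side by at most $s\|u\|\sqrt{2\ln(1/\sigma)/n}$. In particular, if $P$ is $B$-separable and $\kappa=0$, then $n\ge B^2/\epsilon^2$ examples give $\mathbb E\,R(\hat G)\le\epsilon$.*

The proof rests on three properties of a single update.

**Lemma 1.** *Fix $w_t$ and $(x,Y)$. Then $\|g_t\|\le s$ and $\langle w_t,g_t\rangle\le\kappa$ always hold, and for every $u$,*

$$\mathbb E_{y,\bar y}\langle u,g_t\rangle\ge\Delta(Y,G_t(x))-\xi_u. \tag{6}$$

*Proof.* We drop $x$ and $t$ from the notation, and write $\bar Y=G_t(x)$ and $\Delta=\Delta(Y,\bar Y)$. In the first case of (4),

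$$g=\alpha\psi(y)-(1-\alpha)\psi(\bar y)\quad\text{with}\quad\alpha=\frac{f(\bar y)}{f(y)+f(\bar y)}\in(0,1).$$

Hence $\|g\|\le s$ and $\langle w,g\rangle\le\alpha f(y)-(1-\alpha)f(\bar y)+\kappa=\kappa$. In the other cases the norm bound is clear, and the second bound follows from $f(y)\le0$, from $f(\bar y)>0$, or from $g=0$.

For (6) we use that $v_{y'}f_u(y')\ge1-\ell_{y'}$ for every $y'\in\mathcal Y$. Suppose first that $Y=\emptyset$, so that $\xi_u=\xi_u^{\max}$. If $\bar Y=\emptyset$, then $g=0$ and $\Delta=0$. Otherwise $\Delta=1$ and $\langle u,g\rangle\ge1-\ell_{\bar y}$. Both cases give (6).

Now let $Y\neq\emptyset$ and $I:=Y\cap\bar Y$. Exactly one of three events occurs.

- $E_0$: both $y$ and $\bar y$ lie in $I$. This event has probability $1-\Delta$. Given $E_0$, the pair $(y,\bar y)$ is uniform on $I\times I$. Since $g$ is antisymmetric in the pair, its conditional mean is zero.
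- $E_1$: $y\notin\bar Y$. Then $\langle u,g\rangle\ge1-\ell_y$.
- $E_2$: $y\in I$ and $\bar y\notin Y$. Then $\langle u,g\rangle\ge1-\alpha\ell_y-(1-\alpha)\ell_{\bar y}$.

Let $D$ equal $0$, $\ell_y$ and $\alpha\ell_y+(1-\alpha)\ell_{\bar y}$ on the three events, respectively. We have shown that $\mathbb E\langle u,g\rangle\ge\Delta-\mathbb ED$. Clearly $D\le\xi^{\max}_u$.

Each output $y'\in\bar Y\setminus Y$ satisfies $\Pr(E_2,\ \bar y=y')=|I|/(|Y||\bar Y|)\le1/|Y|$. Therefore also

$$\mathbb ED\le\frac1{|Y|}\sum_{y'\in Y}\ell_{y'}+\frac1{|Y|}\sum_{y'\notin Y}\ell_{y'}=\xi_u^{\rm sum}.\qquad\square$$

*Proof of Theorem 1.* We follow Novikoff's argument [5]. By Lemma 1, $\|w_{t+1}\|^2\le\|w_t\|^2+s^2+2\kappa$. Hence, on every run,

$$\|w_{t+1}\|^2\le t(s^2+2\kappa)\quad\text{and}\quad\sum_{t=1}^n\langle u,g_t\rangle=\langle u,w_{n+1}\rangle\le\|u\|\sqrt{n(s^2+2\kappa)}. \tag{7}$$

By (6), the mean of $\langle u,g_t\rangle$ given the first $t-1$ rounds is at least $R(G_t)-\mathbb E\xi_u$. Taking expectations in (7) gives (5).

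Each $\langle u,g_t\rangle$ lies in an interval of length $2s\|u\|$. By the Azuma–Hoeffding inequality, with probability at least $1-\sigma$, the sum of the conditional means exceeds the sum in (7) by at most $s\|u\|\sqrt{2n\ln(1/\sigma)}$. This gives the second claim. □

The same proof covers two departures from uniform annotation.

1. Suppose that annotations follow a known positive distribution $\pi(\cdot\,|\,x)$ conditioned on $Y$, as when the proposals of a generator are filtered by an unknown verifier. Draw $\bar y$ from $\pi$ conditioned on $G_t(x)$. The pair is still exchangeable on $E_0$, so (5) holds with slack $\xi^{\max}_u$ and with cardinalities in (2) replaced by $\pi$-masses.
2. Suppose that the law of $(y,\bar y)$ given $(x,Y)$ is within total variation distance $\zeta$ of the prescribed one. Then (7) is unaffected, and (5) increases by at most $2\zeta s\|u\|$.

### 3.3 Sampling from exponentially large sets

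Training needs one uniform sample from $G_t(x)$ per example. We obtain it from the quantity that exact CRF training uses. Let outputs be described by their parts, so that $\mathcal Y\subseteq\{0,1\}^p$ and $\psi(x,y)=\sum_jy_j\psi_j(x)$, with $\|\psi_j(x)\|\le s$. The *partition function* is

$$Z(a_1,\dots,a_p):=\sum_{y\in\mathcal Y}\prod_ja_j^{y_j}.$$

**Theorem 2.** *Suppose that $Z$ can be evaluated exactly in polynomial time at positive rational arguments. Then the exchange perceptron can be run with $\kappa=s^2/2$ in expected time polynomial in $n$, $p$ and the cost of an inner product of features. It satisfies*

$$\mathbb E\,R(\hat G)\le\inf_u\Big\{\mathbb E\,\xi_u+s\|u\|\sqrt{2/n}\Big\}.$$

*For every input, the set $\hat G(x)$ can be counted in polynomial time, sampled uniformly in expected polynomial time, and listed with polynomial delay.*

*Proof.* We combine rounding [6], interpolation [7] and self-reduction [8]. Let $k_j$ be an integer nearest to $p\langle w_t,\psi_j(x)\rangle/s^2$, and put

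$$f_t(x,y):=\frac{s^2}{p}\sum_jk_jy_j.$$

Then $|f_t-f_{w_t}|\le s^2/2$, and the risk bound is (5). By (7), $|k_j|\le p\sqrt{2n}+1$, so $W:=\sum_j|k_j|$ is polynomially bounded.

In the Laurent polynomial $Z(r^{k_1},\dots,r^{k_p})$, the coefficient of $r^i$ counts the outputs with $\sum_jk_jy_j=i$. Interpolation from the values at $r=1,\dots,2W+1$ yields all coefficients, and therefore $|G_t(x)|$.

To count the members of $G_t(x)$ with a prescribed prefix $c_1,\dots,c_i$, add $(2W+1)(2c_j-1)$ to $k_j$ for each $j\le i$. Outputs with this prefix have their exponent shifted by $S:=(2W+1)\sum_{j\le i}c_j$. All other outputs end with an exponent below $S$. The required count is thus the sum of the coefficients with exponent above $S$, which we again find by interpolation.

These counts let us sample one bit at a time. They also let us list the set by a depth-first search that never enters an empty branch. □

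The assumption holds for label sequences, graphs of bounded treewidth, parse trees, pseudoknot-free RNA secondary structures, spanning trees and planar perfect matchings.

### 3.4 Prediction problem

For some structures, such as bipartite matchings, exact counting is hard while the $K$ outputs of highest score are easy to find. If the correct sets are small, as assumed in [3], this is enough for both training and prediction.

Take $\kappa=0$. One call to $(K+1)$-best prediction either lists $G_{w_t}(x)$ or shows that it has more than $K$ elements. In the first case, predict this set and use (4). In the second case, predict $\emptyset$ and use the update $g_t=-\psi(x,\bar y)$, with $\bar y$ uniform among the $K$ best outputs. Let $\hat G^K$ be the capped predictor of a uniformly drawn round.

**Theorem 3.** *For every $P$ and $u$,*

$$\mathbb E\,R(\hat G^K)\le\mathbb E\,\xi^{\max}_u+\frac{s\|u\|}{\sqrt n}+(1+s\|u\|)\frac{\mathbb E|Y|}{K}.$$

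*If $P$ is $B$-separable, $|Y|\le k$ almost surely, and $K\ge k\sqrt n$, then*

$$\Pr\big(\hat G^K(x)\ne Y\big)\le\frac{(k+1)(2B+1)}{\sqrt n}.$$

*Proof.* In the second case we have $\|g_t\|\le s$ and $\langle w_t,g_t\rangle\le0$, so (7) remains valid. If $\bar y\notin Y$, then $\langle u,g_t\rangle\ge1-\xi_u^{\max}$. The opposite event has probability at most $|Y|/K$, and on it $\langle u,g_t\rangle\ge-s\|u\|$. Hence

$$\mathbb E\langle u,g_t\rangle\ge1-\xi_u^{\max}-(1+s\|u\|)|Y|/K.$$

Since $\Delta\le1$, this can replace (6) in the proof of Theorem 1. For the last claim, note that $|Y|\le k$ and $\bar Y\ne Y$ imply $\Delta(Y,\bar Y)\ge1/(k+1)$. □

Thus single-label data also control the $0/1$ max loss of [3], and each prediction costs one $(K+1)$-best call.

## 4 Related Work

The closest result is that of Cohen et al. [4]. For a finite class $\mathcal G$ containing the target, their Theorem 1 gives precision and recall losses at most $\epsilon$, with probability $1-\sigma$, from $O(\log(|\mathcal G|/\sigma)/\epsilon)$ examples. Their learners optimize over $\mathcal G$, and no efficient implementation for linear predictors is given. Cole et al. [9] study single positive labels experimentally, for enumerable label sets. The works [10, 11] allow arbitrary annotators, but ask for only one correct output at test time. To our knowledge, Theorems 1–3 are the first polynomial-time guarantees in the model of [4] for margin predictors under arbitrary input distributions.

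Efficient algorithms are known for learning *one fixed set* from its members. De, Diakonikolas and Servedio [12] learn a halfspace over the Boolean cube from uniform satisfying assignments, without a margin. The works [13, 14] treat a Gaussian truncated to an unknown halfspace. In these problems the size of the set is a single unknown number. In ours, every example brings a new set of unknown size, and Section 5 shows that a margin then becomes necessary for statistical query algorithms. In the language of positive-unlabeled learning [15], our propensity $1/|Y|$ is unknown, depends on the input, and can be exponentially small.

The update (4) has several ancestors. Contrasting an observed output with one produced by the model underlies the structured perceptron [16] and contrastive divergence [17]. Updates designed not to increase the correlation with the current weights appear in noise-tolerant perceptrons [18, 19]. The first case of (4) is proportional to $\psi(y)/f(y)-\psi(\bar y)/f(\bar y)$, and such inverse-score weights are used in [20, 21] to learn under Massart noise with $\tilde O(B^2/\epsilon^2)$ examples. What we add is the exchangeable pair, which removes the unknown set sizes from the analysis.

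Our lower bound uses the hidden-direction method with Gauss–Hermite quadrature of Diakonikolas, Kane and Stewart [22], and a polynomial feature map as in [23]. For the related problem of random classification noise, [24] proves a statistical query bound of order $\sqrt B/\epsilon^2$, up to logarithms.

### 4.1 Single-Label Data in the SSVM and MLSP Frameworks

One might train a CRF or an SSVM and choose a cut-off afterwards. With the usual quadratic regularizer, however, the learned weights lie in the span of the differences $\psi(x,y)-\psi(x,\bar y)$.

Take $x$ uniform in $\{1,2\}$, $\mathcal Y=\{1,2\}$, $\psi(x,y)=(y,x,1)$ and $Y=\{y:y\ge x\}$. The vector $u=(2,-2,1)$ has zero slack. The differences span only the first coordinate, so the learned scores do not depend on $x$. Every set predicted from these scores alone has risk at least $1/4$.

One might instead give MLSP the singletons $\{y\}$ as if they were complete. Suppose that $|Y|\ge2$ always, and let $y'$ be uniform in $Y\setminus\{y\}$. With unit costs, the slack is at least $1+\frac12(f_w(x,y')-f_w(x,y))$, which has mean $1$ for every $w$. The regularized population objective is therefore minimized by $w=0$.

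## 5 Optimality

We now show that the rate $B^2/\epsilon^2$ is essentially optimal for *statistical query* algorithms [25]. Such an algorithm submits functions $\phi(x,y)\in[0,1]$ of an annotated example. If $\phi$ has mean $\mu$, the oracle $\mathrm{VSTAT}(N)$ of [26] returns $\mu$ up to an arbitrary error of at most

$$\max\big\{1/N,\ \sqrt{\mu(1-\mu)/N}\big\}.$$

This is the accuracy that $N$ examples provide.

The exchange perceptron has an implementation of this kind. In dimension $d$, we can estimate the mean update to Euclidean accuracy $\iota=2s\sqrt{d/N}$ with $d$ queries. Let $P$ be $B$-separable, and make $T$ such estimated updates. Lemma 1 gives $\|w_{t+1}\|\le\sqrt{\|w_t\|^2+s^2}+\iota$, so $\|w_{T+1}\|\le s\sqrt T+T\iota$ by induction. It also gives $\langle u,w_{T+1}\rangle\ge\sum_tR(G_t)-T\iota\|u\|$. The average risk is therefore at most $B/\sqrt T+4B\sqrt{d/N}$. Hence polynomially many queries with $N=O(dB^2/\epsilon^2)$ suffice.

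**Theorem 4.** *There is a constant $C$ with the following property. Let $B\ge C$, $\epsilon\in(0,1)$ and $L:=\ln(B/\epsilon)$. Suppose that $\epsilon\le1/(CL)$, and let $m$ be an integer with $CL\le m\le B/(CL)$. Then there are a feature map of dimension $m^2+1$, with $|\mathcal Y|=2$, and a family of at most $e^m$ distributions that are $B$-separable, such that the following holds. Any learner that, for every member of the family, returns a predictor of risk at most $\epsilon$ with probability at least $2/3$, using $\mathrm{VSTAT}(N)$ with*

$$N\le\frac{B^2}{C\,m^2L\,\epsilon^2},$$

*needs at least $e^{m/C}$ queries. The returned predictor may be an arbitrary set-valued function.*

For $m=\lceil L^2\rceil$, the dimension is polylogarithmic and the number of queries is superpolynomial in $B/\epsilon$. The bound on $N$ then matches the upper bound up to a power of $L$.

The obstacle is computational, since by [4] the same family is learnable from $O(m/\epsilon)$ examples. With complete annotations, linear programming would learn it from $\tilde O(m^2/\epsilon)$ examples.

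### 5.1 The hard distributions

Let $h_k$ be the orthonormal Hermite polynomials of the standard Gaussian. We use the following classical facts [27, 28].

**(H1)** $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(t)|\le e^{t^2/4}$.

**(H2)** For a standard Gaussian vector $z$ and unit vectors $\theta,\theta'$, the mean of $h_k(\langle\theta,z\rangle)h_l(\langle\theta',z\rangle)$ is $\langle\theta,\theta'\rangle^k$ if $k=l$, and $0$ otherwise. For $0<\rho<1$, the law $\mathcal N(\rho b,1-\rho^2)$ has density $\sum_k\rho^kh_k(b)h_k(t)$ relative to $\mathcal N(0,1)$.

**(H3)** The Gauss–Hermite rule $A_r$ is a probability measure on the roots of $h_r$, under which $h_k$ has mean zero for $1\le k\le2r-1$. For $M=2q+1$, the rule $A_{M+1}$ has no atom at $0$, while $A_M$ has one of mass

$$\omega=\frac{4^q}{M\binom{2q}{q}}\ge M^{-1/2}.$$

The nonzero atoms of both rules satisfy $M^{-1/2}\le|t|\le2\sqrt M$. The upper bound is Gershgorin's bound for the Jacobi matrix. For the lower bound, the two lowest nonzero coefficients of the polynomials show that the sum of $t^{-2}$ over the positive roots is $q/3$ for $h_M$ and $q+1$ for $h_{M+1}$.

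Let $M$ be the least odd integer with $M\ge2L$, and put

$$\delta^2:=\frac{85m}B,\quad\beta:=\frac{8\epsilon}{\omega^2},\quad\eta^2:=\frac{\delta^2}{32M},\quad\rho:=\sqrt{1-\eta^2},\quad\tau:=8\epsilon\delta^2\sqrt M.$$

For large $C$, the hypotheses of the theorem give

$$16\le M\le3L,\qquad m\ge9M,\qquad\delta^2\le1/M,\qquad\beta\le1.$$

Moreover $\tau\ge\beta\omega\delta^2$, and $e^{-M}\le(\epsilon/B)^2\le\tau^2/6$.

For a unit vector $\theta\in\mathbb R^m$, generate an example with $\mathcal Y=\{1,2\}$ as follows.

1. Draw $(a_1,a_2)$ from $\nu:=\beta A_M^{\otimes2}+(1-\beta)A_{M+1}^{\otimes2}$.
2. If some coordinate is zero, choose one zero coordinate uniformly and replace it by $\pm\delta$, with a random sign. Call the resulting pair $(b_1,b_2)$, and let $Y:=\{j:b_j\ne0\}$.
3. Draw $z_1,z_2\in\mathbb R^m$ independently. The component $t_j:=\langle\theta,z_j\rangle$ has law $\mathcal N(\rho b_j,\eta^2)$, and the component orthogonal to $\theta$ is an independent standard Gaussian. Let $x:=(z_1,z_2)$.
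4. Draw $y$ uniformly from $Y$.

The set $Y$ is never empty, and it is a singleton with probability $\beta\omega^2=8\epsilon$. Let $\tilde D_\theta$ be the law of $(x,y)$.

Let $F$ be the event that $|t_j-\rho b_j|\le\delta/4$ and $\|z_j\|^2\le4m$ for $j=1,2$. For each $j$, the first condition fails with probability at most $2e^{-M}$. When it holds, $t_j^2\le9M\le m$. The orthogonal component has squared norm above $3m$ with probability at most $(3e^{-2})^{m/2}\le e^{-M}$. Hence $\Pr(F^c)\le6e^{-M}$.

Let $P_\theta$ and $D_\theta$ be the laws of $(x,Y)$ and $(x,y)$ given $F$. The event $F$ is determined before step 4, so $D_\theta$ is exactly the single-label distribution of $P_\theta$. Furthermore,

$$\mathrm{TV}(D_\theta,\tilde D_\theta)\le6e^{-M}\le\tau^2. \tag{8}$$

Define $\psi(x,j):=(z_jz_j^\top,1)$ if $\|z_j\|^2\le4m$, and $\psi(x,j):=0$ otherwise. We may take $s=5m$. For $u:=(16\delta^{-2}\theta\theta^\top,-2)$, on $F$ we have

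$$f_u(x,j)=16t_j^2/\delta^2-2.$$

On $F$, incorrect outputs have $|t_j|\le\delta/4$, and correct ones have $|t_j|\ge\rho\delta-\delta/4\ge\delta/2$. So $u$ has zero slack. Since $s\|u\|\le5m\cdot17/\delta^2=B$, the distribution $P_\theta$ is $B$-separable.

### 5.2 Correlations

Let $D_0$ be the law under which $x$ is standard Gaussian and $y$ is uniform and independent of $x$. Choose a set $\Theta$ of $\lfloor e^{c_0m}\rfloor$ unit vectors, where $c_0=e^{-12}/4$, whose pairwise inner products are at most $e^{-6}$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

**Lemma 2.** *Let $\chi:=e^{4M}\eta^{-4}$, and let $\phi$ be a bounded function with variance $V$ under $D_0$. Then all but at most $\chi/(3\tau^2)$ directions $\theta\in\Theta$ satisfy*

$$|\mathbb E_{\tilde D_\theta}\phi-\mathbb E_{D_0}\phi|\le2\tau\sqrt V.$$

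*Proof.* Given $(a_1,a_2)$, the annotation $y$ is uniform, including when both coordinates vanish. Since $\nu$ is exchangeable, the pair $(a,a'):=(a_y,a_{3-y})$ has law $\nu$ and is independent of $y$.

The pair $(b,b'):=(b_y,b_{3-y})$ arises from $(a,a')$ as follows. If $a=0$, the first coordinate becomes $\pm\delta$. If $a\ne0$ and $a'=0$, the second coordinate becomes $\pm\delta$. Otherwise nothing changes. In particular, $(b,b')$ is independent of $y$.

Put $c_{kl}:=\mathbb E\,h_k(b)h_l(b')$. By (H1), $|c_{kl}|\le e^{2M}$ for all $k,l$. For $1\le k+l\le M$, the corresponding mean under $\nu$ is zero by (H3), so only the two replacements contribute:

$$c_{kl}=\beta\omega\Big(e_k\int h_l\,dA_M+e_l\int_{t\ne0}h_k\,dA_M\Big),\qquad e_k:=\frac{h_k(\delta)+h_k(-\delta)}2-h_k(0).$$

The first integral is $0$ or $1$. The second is $1-\omega$ if $k=0$, and $-\omega h_k(0)$ otherwise. Both are at most $1$ in absolute value. Taylor's formula and (H1) give $|e_k|\le\frac12\delta^2ke^{1/4}\le k\delta^2$. Hence

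$$|c_{kl}|\le(k+l)\tau\qquad\text{for }1\le k+l\le M. \tag{9}$$

By (H2), the density of $\tilde D_\theta$ relative to $D_0$ is

$$p_\theta(x,y)=\sum_{k,l\ge0}c_{kl}\,\rho^{k+l}\,h_k(\langle\theta,z_y\rangle)\,h_l(\langle\theta,z_{3-y}\rangle),$$

and

$$\mathbb E_{D_0}(p_\theta-1)(p_{\theta'}-1)=\sum_{k+l\ge1}c_{kl}^2\,\rho^{2(k+l)}\langle\theta,\theta'\rangle^{k+l}.$$

For $\theta=\theta'$ this is at most $e^{4M}(1-\rho^2)^{-2}=\chi$. For distinct $\theta,\theta'\in\Theta$, inequality (9) bounds its absolute value by

$$\tau^2\sum_{j\ge1}(j+1)j^2e^{-6j}+e^{4M}\sum_{j>M}(j+1)e^{-6j}\le\frac{\tau^2}2+e^{-M}\le\tau^2.$$

Suppose that $r\ge1$ directions violate the claim, with deviations of signs $s_\theta\in\{\pm1\}$. Summing over them and applying the Cauchy–Schwarz inequality gives

$$2r\tau\sqrt V<\mathbb E_{D_0}\Big[(\phi-\mathbb E_{D_0}\phi)\sum_\theta s_\theta(p_\theta-1)\Big]\le\sqrt V\sqrt{r\chi+r^2\tau^2}.$$

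Therefore $r<\chi/(3\tau^2)$. □

### 5.3 Proof of Theorem 4

For large $C$, the assumed bound on $N$ implies $N\le1/(64\tau^2)$. Call $\theta$ *exceptional* for $\phi$ if it violates the inequality of Lemma 2.

*Queries can be answered from $D_0$.* Let a query $\phi$ have mean $\mu_0$ under $D_0$ and mean $\mu$ under $D_\theta$, and put $\lambda:=|\mu-\mu_0|$. Its variance under $D_0$ is at most $\mu_0(1-\mu_0)\le\mu(1-\mu)+\lambda$. If $\theta$ is not exceptional, then (8) gives

$$\lambda\le2\tau\sqrt{\mu(1-\mu)}+2\tau\sqrt\lambda+\tau^2.$$

Using $2\tau\sqrt\lambda\le\lambda/2+2\tau^2$, we obtain

$$\lambda\le4\tau\sqrt{\mu(1-\mu)}+6\tau^2\le\max\{8\tau\sqrt{\mu(1-\mu)},\ 12\tau^2\}.$$

So $\mu_0$ is a valid answer of $\mathrm{VSTAT}(N)$ for $D_\theta$. We let the oracle return $\mu_0$ whenever it is valid, and $\mu$ otherwise.

*One predictor is accurate for few directions.* For a predictor $G$, put

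$$\phi_G(x,y):=[\![y\in G(x)]\!]-[\![3-y\in G(x)]\!].$$

Under $D_0$ this function has mean $0$ and variance at most $1$. Under $D_\theta$, its mean given $(x,Y)$ is $0$ when $|Y|=2$. When $|Y|=1$, checking the four possible values of $G(x)$ gives $\phi_G\ge1-2\Delta(Y,G(x))$.

Suppose that $G$ has risk at most $\epsilon$ under $P_\theta$. Then $\mathbb E_{D_\theta}\phi_G\ge8\epsilon-6e^{-M}-2\epsilon$, and by (8),

$$\mathbb E_{\tilde D_\theta}\phi_G\ge6\epsilon-18e^{-M}\ge5\epsilon.$$

On the other hand, $2\tau\le16\epsilon/\sqrt M\le4\epsilon$. Hence $\theta$ is exceptional for $\phi_G$.

*Counting.* Fix the random bits of a learner that makes at most $Q$ queries, and run it with the answers from $D_0$. This determines its queries and its output $G$. If $\theta$ is exceptional neither for one of these queries nor for $\phi_G$, then the run on $D_\theta$ is identical and the learner fails.

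By Lemma 2, the learner therefore succeeds for at most $(Q+1)\chi/(3\tau^2)$ directions. Averaging over the random bits gives $Q+1\ge2|\Theta|\tau^2/\chi$. We have $M\le3L$, $\eta^{-2}\le32MB$ and $\tau\ge e^{-L}$, so $\chi/\tau^2=e^{O(L)}$. Thus $Q+1\ge e^{c_0m-O(L)}$. Since $m\ge CL$, this yields $Q\ge e^{m/C}$ for large $C$. □

## 6 Summary and Discussion

We have shown that complete lists of correct outputs are not needed for large-margin multi-label structured prediction. One random correct output per input suffices, even for exponentially large sets, and the risk is bounded by the slack of the fully supervised problem plus $s\|u\|/\sqrt n$. The required inference is the partition function or, for small sets, $K$-best prediction. Among statistical query algorithms, the resulting rate is optimal up to logarithms in both the margin and the accuracy.

The results have two limitations. The lower bound concerns statistical query algorithms and accuracies $\epsilon\lesssim1/\log B$. The upper bounds require the annotator's preferences among correct outputs to be known up to a total variation error of order $\epsilon/B$. Whether an unknown log-linear preference can be learned efficiently together with the set remains open.
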